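# Computing the Dimension of Real Affine Varieties in Time $(d\rho)^{O(d)}$ through Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a physics-informed model that satisfy polynomial residual equations form a real affine variety, whose dimension measures the capacity of the model. For nonlinear equations, however, neither a Gröbner basis of the residuals nor their Jacobian rank gives this dimension in general. The best known worst-case bound for computing it, in $d$ variables and degree $\rho$, has been $\rho^{O(d^2)}$ since 1999. We give a randomized algorithm of cost $(d\rho)^{O(d)}$, with no smoothness, compactness or genericity assumption. It extends to arbitrary semialgebraic sets and their polynomial images. The algorithm rests on a new characterization: the dimension is the largest number of degrees of freedom of a softly constrained estimator at a point of bounded leverage. Under the randomized exponential time hypothesis, an exponent linear in $d$ is necessary.

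## 1 Introduction

Physics-informed learning imposes a differential equation on a regression model through finitely many residuals. When these are polynomials in the $d$ weights, the feasible weights form a real affine variety $\mathcal V$. Koshizuka and Sato (2025) bounded the estimation error in terms of its dimension $d_{\mathcal V}$ and a topological parameter. They suggested using $d_{\mathcal V}$ to guide the choice of basis and trial functions.

This use requires a way to calculate $d_{\mathcal V}$. Because Gröbner bases can have doubly exponential cost, Koshizuka and Sato approximate it by Jacobian ranks at simulated solutions. Over the reals, both methods can be wrong by almost $d$ (Section 5.1). The obstacle is the *real dimension problem*: the real solutions may lie deep inside the singular locus of the complex ones. One can decide whether $\mathcal V$ is empty in time $\rho^{O(d)}$, but the known bounds for finding its dimension have a worst-case exponent at least quadratic in $d$.

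We remove the quadratic exponent by studying the soft constraint that is used in training. As the penalty weight grows, the fitted weights approach $\mathcal V$, and the rank of their derivative with respect to the data counts degrees of freedom. This rank overestimates $d_{\mathcal V}$ at some points. We prove that a single leverage score, built from features of degree $O(d\rho)$, detects all such points. The score can be computed from a random sample by linear algebra, and the remaining search involves only $O(d)$ variables.

## 2 Related Work

For linear equations, the capacity of physics-informed models can be measured by an effective dimension (Doumèche et al., 2024), and $d_{\mathcal V}$ is the nullity of a matrix. For $K$ nonlinear equations, the dimension of the *complex* solution set can be computed in time $K^{O(1)}\rho^{O(d)}$ (Giusti and Heintz, 1993; Chistov, 1996).

For the real dimension, Vorobjov (1999), Koiran (1999) and Basu et al. (2006) use quantifier elimination and obtain the exponent $O(d+d_{\mathcal V}(d-d_{\mathcal V}))$. The randomized algorithm of Bannwarth and Safey El Din (2015) has exponent $3d_{\mathcal V}(d-d_{\mathcal V})+5d+5$. That of Lairez and Safey El Din (2021) is faster in practice and has exponent $d(d_{\mathcal V}+3)+1$. A preprint of Safey El Din and Tsigaridas (2013) announced a linear exponent, but that complexity claim was withdrawn. Harris et al. (2023) state as open whether the real dimension can be computed as fast as the complex one. Brysiewicz and Sinn (2026) study local dimension tests at a given point.

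The closest method is that of Harris et al. They take limits of perturbed varieties and optimize a polynomial that vanishes on the singular locus of the limit. Their polynomial comes from repeated deflation and does not improve the worst-case bound. Our leverage score plays its role, and keeps a low degree because it is built *before* the limit is taken.

Several ingredients are classical. Perturbation by high even powers comes from the critical point method (Renegar, 1992; Basu et al., 2006). Leverage scores are inverse Christoffel functions, which Lasserre and Pauwels (2019) use to detect outliers. Lifting differential forms by a vanishing theorem is standard in birational geometry (Lazarsfeld, 2004), and is the algebraic counterpart of the extension theorem of Ohsawa and Takegoshi (1987).

## 3 Degrees-of-Freedom Analysis

Section 3.1 describes the problem, Section 3.2 states the results, and Section 3.3 treats linear operators. Appendix A lists the notation.

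### 3.1 Problem Setup

Let $p_1,\dots,p_K$, $g_1,\dots,g_{K'}$ and the components of a map $\Gamma$ be real polynomials of degree at most $\rho$ in $w\in\mathbb R^d$. Put

$$\mathcal V=\{w: p_1(w)=\dots=p_K(w)=0\},\qquad S=\{w\in\mathcal V: g_j(w)>0\text{ for all }j\}.$$

The dimension of a semialgebraic set is the largest $r$ for which some coordinate projection to $\mathbb R^r$ has nonempty interior, and $\dim\emptyset=-1$. We seek $\dim\Gamma(S)$. With no inequalities and $\Gamma$ the identity, this is $d_{\mathcal V}$.

**Assumption 3.1 (Homogeneity).** Every $p_k$ is homogeneous of degree $\rho$.

This loses no generality. Replace each polynomial $p$ by $w_0^\rho p(w/w_0)$, add the inequality $w_0>0$, and add the component $w_0$ to $\Gamma$. The new image is $\{(a,a^\rho y):a>0,\ y\in\Gamma(S)\}$, so a nonempty image gains exactly one dimension.

**Soft constraint:** Let

$$q=2\rho+1,\qquad F=\sum_kp_k^2,\qquad R(w)=\frac1{q+1}\sum_iw_i^{q+1}.$$

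For data $z$ and penalty weight $1/t$, consider the loss

$$R(w)-\langle z,w\rangle+F(w)/t. \tag{1}$$

With $\|w\|_2^2/2$ in place of $R$, this would be penalized least squares. The higher power keeps the number of complex critical points constant. The critical points solve $G(w)=z$, where

$$G=\nabla R+t^{-1}\nabla F,\qquad J=\det\nabla G,\qquad H=(\nabla G)^{-1}.$$

The matrix $H=\partial w/\partial z$ is the analogue of the hat matrix of linear regression.

**The limit $t\to0$:** Let $\mathbb K=\bigcup_e\mathbb C((t^{1/e}))$ be the field of Puiseux series, and $\mathbb K_{\mathbb R}$ the subfield with real coefficients. The order $\operatorname{ord}a$ is the smallest exponent occurring in $a$. We call $a$ *bounded* if $\operatorname{ord}a\ge0$, and then write $\bar a$ for its constant term. For vectors, matrices and polynomials, the order is the minimum over entries or coefficients.

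**Features:** Let $M=(q-1)(d+1)$ and $N=\binom{M+d}{d}$. Define

$$\varphi(w)=\big(w^\alpha/J(w)\big)_{|\alpha|\le M}\in\mathbb K^N .$$

### 3.2 Main Theorem

The system $G(w)=z$ has $Q=q^d$ solutions, counted with multiplicity. The product of $J$ over them is a nonzero polynomial $\Delta$ in $z$ and $1/t$ (Appendix C.1).

**Definition 3.2 (Reference point).** A constant vector $z\in\mathbb C^d$ is *regular* if the coefficient of the highest power of $1/t$ in $\Delta$ does not vanish at $z$. A *reference point* is a solution $w\in\mathbb K^d$ of $G(w)=z$ with $z$ regular.

**Definition 3.3 (Bounded leverage).** A point $w\in\mathbb K^d$ with $J(w)\ne0$ has *bounded leverage* if $\varphi(w)$ is a finite linear combination, with bounded coefficients, of the feature vectors of reference points. It is *admissible* if, in addition, its coordinates are real and algebraic over $\mathbb R(t)$, and $G(w)$ is bounded.

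Our main result holds for arbitrary input, without Assumption 3.1.

**Theorem 3.4 (Complexity Bound).** *Suppose we are given $\delta\in(0,1)$ and $K$ polynomials in $d$ variables, of degree at most $\rho\ge2$, with integer coefficients of at most $\tau$ bits. There is a randomized algorithm, correct with probability at least $1-\delta$, for each of the following tasks.*

1. *Compute the dimension $d_{\mathcal V}$ of their real zero set, using*
$$(K\tau\log(2/\delta))^{O(1)}\,(d\rho)^{O(d)}$$
*bit operations.*
2. *Compute $\dim\Gamma(S)$, where $S$ is defined by any Boolean formula $\Psi$ in the signs of the given polynomials and the components of $\Gamma$ are among them, using*
$$(|\Psi|\tau\log(2/\delta))^{O(1)}\,(Kd\rho)^{O(d)}$$
*bit operations.*

The algorithm evaluates the following formula.

**Theorem 3.5 (Degrees-of-Freedom Formula).** *Under Assumption 3.1, if $w$ is admissible, then $w$ and $H(w)$ are bounded and $\bar w\in\mathcal V$. With the convention $\max\emptyset=-1$,*

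$$\dim\Gamma(S)=\max\Big\{\operatorname{rank}\big(\nabla\Gamma(\bar w)\,\overline{H(w)}\big):\ w\text{ admissible},\ \bar w\in S\Big\}. \tag{2}$$

The central step is that bounded leverage controls derivatives of *every* order.

**Proposition 3.6.** *Under Assumption 3.1, let $w$ be admissible. Let $\psi\in\mathbb K[[u_1,\dots,u_d]]^d$ be the formal solution of $G(\psi(u))=G(w)+u$ with $\psi(0)=w$. Then all coefficients of $t\psi$ are bounded.*

*Proof Sketch.* If Proposition 3.6 fails, the branch through $w$ meets another branch at $t=0$. A differential form with opposite residues on the two branches then gives a function that is larger at $w$ than at any reference point. A vanishing theorem lets us choose it in the span of the features, which contradicts bounded leverage.

Setting $t=0$ in $\psi$ gives a real formal map into $\mathcal V$, so no rank in (2) exceeds the dimension. Global minimizers of (1) at suitable regular data attain equality. Finally, $N$ random data vectors supply enough reference points to express bounded leverage by one polynomial inequality. Complete proofs are in Appendices C–E. ∎

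**Why the Exponent Is Linear.** Quantifier elimination certifies dimension $r$ by showing that *every* point of some ball in $\mathbb R^r$ has a preimage. This alternation multiplies $r$ by $d-r$ in the exponent. In (2), an inequality at one point replaces the ball, and the only universally quantified variable is the penalty parameter.

**Comparison with Earlier Bounds.** At fixed degree, the worst-case bound drops from $2^{O(d^2)}$ to $2^{O(d\log d)}$. For any fixed $c>0$, the first bound of Theorem 3.4 matches the complex bound $K^{O(1)}\rho^{O(d)}$ when $\rho\ge d^c$. The second matches the standard bound $(K\rho)^{O(d)}$ for testing emptiness when $K\rho\ge d^c$. This includes time-stepping schemes, where $K$ is comparable to $d$.

**On the Role of $\Gamma$.** In a polynomial neural network, different weights can represent the same function. Taking $\Gamma$ to be the predictions at given inputs removes this redundancy. Unknown coefficients of the differential operator can be included among the variables and projected out in the same way.

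### 3.3 Linear Operators

Suppose the residuals are $\mathbf Dw$, so $\rho=1$. Let the columns of $\mathbf U$ be a basis of $\ker\mathbf D$. If $w$ and $H$ are bounded, then $(\nabla^2R+2t^{-1}\mathbf D^\top\mathbf D)H=I$ gives

$$\mathbf D\bar H=0,\qquad \mathbf U^\top\nabla^2R(\bar w)\bar H=\mathbf U^\top .$$

Hence $\operatorname{rank}\bar H=d-\operatorname{rank}\mathbf D$, and (2) reduces to the rank–nullity formula. Nonlinear equations can produce a rank that is too large, as Section 5.2 shows.

## 4 On the Cost of Calculating the Dimension

### 4.1 Lower Bound

A standard reduction, given in Appendix F, shows that the exponent cannot be sublinear.

**Proposition 4.1.** *Assume the randomized exponential time hypothesis. For no computable function $h$ can a bounded-error algorithm compute $d_{\mathcal V}$ in time $h(d)(K\rho\tau)^{o(d)}$ times a polynomial in the length of the sparsely encoded input.*

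### 4.2 Calculation Method

After homogenization, the algorithm has four steps.

1. Let $B$ be the least power of two with $B\ge2MQN/\delta$. Draw $z^1,\dots,z^N$ independently and uniformly from $\{1,\dots,B\}^d$.

2. For each $e\in\{1,\dots,Q\}$, put $t=s^e$. For each $j$, compute generators $b$ of the bounded functions on the fiber $G(w)=z^j$, as in Lemma E.2. Form
$$v_{j,b}=\sum_{G(w)=z^j}b(w)\varphi(w)\in\mathbb Q(s)^N.$$

3. Form the leverage score
$$\Lambda_e(w)=\varphi(w)^\top\Big(\sum_{j,b}v_{j,b}v_{j,b}^\top\Big)^{-1}\varphi(w).$$

4. Let $\mu_r$ be the sum of the squares of the $r\times r$ minors of $\nabla\Gamma\,H$, with $\mu_0=1$. For $0\le r\le d$, decide the sentence
$$\begin{aligned}&\exists C,\varepsilon>0\ \ \forall s\in(0,\varepsilon)\ \ \exists w\in\mathbb R^d:\\&\quad J\ne0,\quad\|G\|_2^2\le C,\quad\Lambda_e\le C,\quad C\mu_r\ge1,\quad Cg_j\ge1\ \text{for all }j.\end{aligned}\tag{3}$$
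Return the largest $r$ for which (3) holds for some $e$, or $-1$ if there is none.

If a required matrix inverse does not exist, the algorithm stops with an arbitrary answer.

## 5 Examples

### 5.1 A Variational Constraint

Consider $y''+(y')^2=0$ on the circle, with the model

$$y(x)=a_0+\sum_{j=1}^m(a_j\cos jx+b_j\sin jx),\qquad d=2m+1.$$

Testing against the constant function gives the single residual $p_1=\pi\sum_jj^2(a_j^2+b_j^2)$. Thus $\mathcal V$ consists of the constant functions, and $d_{\mathcal V}=1$.

A Gröbner basis of the residual gives the complex dimension $d-1$. The Jacobian rule gives $d$, because $\nabla p_1$ vanishes on $\mathcal V$. The linear part $y''$ alone also gives $d$, so the lower bound in Section 4.1 of Koshizuka and Sato (2025) needs an additional hypothesis.

### 5.2 A Spurious Degree of Freedom

Let $d=1$ and $p_1=w^2$, so that $d_{\mathcal V}=0$ and $G=w^5+4w^3/t$. At $w=t^{1/2}$, the value $G(w)$ is bounded and $\bar H=1/12$. The rank is one, although $w$ is a global minimizer of (1) for $z=G(w)$.

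The regular data are $z\ne0$. Over each of them, $J$ has order $-1/3$ at three solutions and order $-2$ at the other two. So $t^{-1/3}/J$ is bounded at every reference point but unbounded at $w=t^{1/2}$. The leverage condition excludes this point.

## 6 Conclusion

The dimension of a real variety equals the largest number of degrees of freedom of a softly constrained estimator at a point of bounded leverage. This gives an algorithm for the real dimension problem whose exponent is linear in the number of variables.

The result is a complexity bound, and we make no claim of practical efficiency. Two questions remain open. The first is whether the randomness can be removed. The second is whether the factor $d^{O(d)}$, which arises only in Step 4, can be removed when the degree is small.

## A Notation

| Symbol | Description |
|---|---|
| $d,\ \rho,\ \tau$ | Number of variables, degree, coefficient bit size |
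| $G,\ J,\ H$ | Gradient map, its Jacobian determinant, its inverse Jacobian |
| $q=2\rho+1,\ Q=q^d$ | Degree of $G$, size of a fiber |
| $\varphi,\ M,\ N$ | Feature vector, numerator degree, number of features |
| $\operatorname{ord}a,\ \bar a$ | Order in $t$, constant term |
| $\omega_Y$ | Sheaf of top-degree differential forms on a smooth variety $Y$ |

## B Mathematical Background

### B.1 Real Algebraic Geometry

We use the following standard facts (Bochnak et al., 1998; Basu et al., 2006).

- The field $\mathbb K$ is algebraically closed, and $\mathbb K_{\mathbb R}$ is real closed with $t$ a positive infinitesimal. The elements of $\mathbb K_{\mathbb R}$ algebraic over $\mathbb R(t)$ are the germs at $0^+$ of semialgebraic functions.
- A semialgebraic system that is solvable for every small $t>0$ has a solution that is semialgebraic in $t$.
- First-order statements over $\mathbb R$ remain true over real closed extensions (Tarski transfer).
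- A semialgebraic set has the same dimension as its closure and its Zariski closure. It has a finite smooth stratification in which the relatively open strata have dense union.

**Theorem B.1 (Renegar, 1992).** *Consider $m\ge2$ integer polynomials of degree at most $k\ge2$ and bit size at most $L$. A prenex sentence with three quantifier blocks of sizes $n_1,n_2,n_3$, followed by a Boolean formula $\Psi$ in their signs, can be decided in $(L|\Psi|)^{O(1)}(mk)^{O(n_1n_2n_3)}$ bit operations. In $n$ variables, the polynomials realize $(mk)^{O(n)}$ sign vectors, which can be listed in $L^{O(1)}(mk)^{O(n)}$ bit operations.*

### B.2 Differential Forms

We use resolution of singularities, including embedded resolution (Hironaka, 1964). For a projective birational morphism $h:Y'\to Y$ of smooth varieties, $h_*\omega_{Y'}=\omega_Y$.

**Theorem B.2 (Relative Kawamata–Viehweg vanishing; Kawamata et al., 1987, Theorem 1-2-3).** *Let $Y\to T$ be a projective surjective morphism from a smooth complex variety to an affine variety. If a line bundle $\mathcal N$ is nef on the fibers and big on the generic fiber, then $H^1(Y,\omega_Y\otimes\mathcal N)=0$.*

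For a reduced simple normal crossing divisor $D\subset Y$, the adjunction sequence then shows that the residue map

$$H^0(Y,\omega_Y(D)\otimes\mathcal N)\longrightarrow H^0(D,\omega_D\otimes\mathcal N)\quad\text{is surjective.}\tag{4}$$

When $Y$ is a surface, a section of $\omega_D$ consists of one rational $1$-form on each component of $D$. These forms are regular away from the nodes, and at each node they have at most simple poles with opposite residues.

## C Proof for Proposition 3.6

### C.1 Fibers of the Gradient Map

Write $x$ for the variables of $G$. The polynomials $G_i(x)-z_i$ have pairwise coprime leading monomials $x_i^q$, so they form a Gröbner basis. Hence $\mathbb K[x]$ is free over $\mathbb K[z]$, through $z=G(x)$, with basis $\{x^\alpha:0\le\alpha_i<q\}$.

Let $\mathbf m_P$ be the matrix of multiplication by $P$ in this basis. It is obtained by the substitutions $x_i^q\mapsto z_i-t^{-1}\partial_iF$, each of which lowers the degree in $x$ by at least two. If $\deg P\le M$, then $\deg(Px^\alpha)\le2M$, so the entries of $\mathbf m_P$ have degree at most $M$ in $z$. This applies to $J$, whose leading term is $q^d\prod_ix_i^{q-1}$.

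Since $\mathbb K[x]$ is a domain, $\det\mathbf m_P\ne0$ whenever $P\ne0$. In particular, $\Delta=\det\mathbf m_J\ne0$.

For complex numbers $0<|t|\le1$ and $z$ in a bounded set, a solution of $G(x)=z$ satisfies $\|x\|_\infty^q\le C+C|t|^{-1}\|x\|_\infty^{q-2}$. Therefore

$$\|x\|_\infty=O(|t|^{-1/2}).\tag{5}$$

**Lemma C.1.** *Let $f=P/J$, where $0\ne P\in\mathbb K[x]$ and $\deg P\le M$. Define*

$$\det(\lambda\mathbf m_J-\mathbf m_P)=\sum_{i=0}^Qa_i(z)\lambda^{Q-i},\qquad\nu(f)=\min_{i\ge1}\frac{\operatorname{ord}a_i-\operatorname{ord}a_0}{i}<\infty .$$

1. *Each regular $z$ has exactly $Q$ reference points. Each of them has $J\ne0$, is algebraic over $\mathbb C(t)$, has order at least $-1/2$, and lies in $\mathbb C((t^{1/e}))^d$ for some $e\le Q$.*
2. *Every reference point satisfies $\operatorname{ord}f(w)\ge\nu(f)$. Outside the zero set of a nonzero complex polynomial of degree at most $2MQ$, every $z$ is regular and has a reference point with equality.*

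*Proof.* For regular $z$, the Jacobian $J$ is invertible in the $Q$-dimensional algebra $\mathbb K[x]/(G-z)$. So there are $Q$ simple solutions, all algebraic over $\mathbb C(t)$. Each has at most $Q$ conjugates over $\mathbb C((t))$, which gives $e\le Q$. If a solution has order $-a<0$, the equations give $-qa\ge-1-(q-2)a$, so $a\le1/2$.

The values of $f$ on the fiber are the roots of $\sum_ia_i(z)\lambda^{Q-i}$. By the Newton polygon, their least order is $\min_{i\ge1}(\operatorname{ord}a_i(z)-\operatorname{ord}a_0(z))/i$. We have $\operatorname{ord}a_i(z)\ge\operatorname{ord}a_i$, with equality unless the lowest-order part of $a_i$ vanishes at $z$. That part is a complex polynomial of degree at most $MQ$.

For $a_0=\Delta$, equality is the definition of regularity, which proves the inequality in part 2. For the last assertion, multiply the lowest-order parts of $a_0$ and of an $a_i$ attaining $\nu(f)$. ∎

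### C.2 Proof of the Proposition

**Step 1: Geometric setup.** Let $\mathbb L\subset\mathbb K$ be the finite extension of $\mathbb C(t)$ generated by the coordinates of $w$. The valuation $\operatorname{ord}$ defines a point $o$ on the smooth projective curve with function field $\mathbb L$. Choose a local parameter $s$ at $o$ and an affine neighborhood $T$ of $o$, small enough that:

- $t$, $s$ and $z^0=G(w)$ are regular functions on $T$;
- $t$ and $s$ vanish only at $o$, and $ds$ vanishes nowhere;
- $w$ is regular and $J(w)$ has no zero on $T^*=T\setminus\{o\}$.

The first condition can be met because $G(w)$ is bounded.

Fix $0\ne v\in\mathbb C^d$ and $A\in\mathrm{GL}_d(\mathbb C)$ with first column $v$. In this proof, let $u=A^{-1}(G(x)-z^0)$. This defines a finite morphism over $T^*$,

$$\pi:\mathbb A^d_x\times T^*\to\mathbb A^d_u\times T^* .$$

It is étale along the graph $\sigma$ of $w$, and maps $\sigma$ onto $\{u=0\}$.

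For $1\le j\le d$, let $X_j$ be the unique irreducible component of $\{u_{j+1}=\dots=u_d=0\}\subset\mathbb A^d_x\times T^*$ that contains $\sigma$. It is smooth along $\sigma$, with local coordinates $u_1,\dots,u_j,s$.

A *model* of $X_j$ is a smooth variety $Y$, birational to $X_j$ and isomorphic to it near the generic point of $\sigma$, on which $\pi$ becomes a projective morphism $Y\to\mathbb P^j\times T$. Models exist: normalize $\mathbb P^j\times T$ in $\mathbb C(X_j)$ and resolve singularities. Let $D_\infty$ be the pullback to $Y$ of the hyperplane at infinity, and set

$$\Omega_j=\big\{f\in\mathbb C(X_j):\ f\,du_1\wedge\dots\wedge du_j\wedge ds\in H^0\big(Y,\omega_Y((j+1)D_\infty)\big)\big\}.$$

This space is independent of the model, by the birational invariance of $\omega_Y$ and the projection formula. Its elements are regular at the generic point of $\sigma$.

Since $\pi$ is generically finite, $D_\infty$ is nef and big over $T$. Thus (4) applies to every positive multiple of $D_\infty$.

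**Step 2: Every element of $\Omega_{j-1}$ extends to $\Omega_j$.** Let $2\le j\le d$. Choose a model $Y$ of $X_j$ in which the strict transform $D$ of $X_{j-1}$ is smooth. Then $D$ is a model of $X_{j-1}$.

For $f\in\Omega_{j-1}$, statement (4) gives $\eta\in H^0(Y,\omega_Y(D+jD_\infty))$ with residue $f\,du_1\wedge\dots\wedge du_{j-1}\wedge ds$. Since $\operatorname{div}(u_j)\ge D-D_\infty$, we have

$$u_j\eta\in H^0\big(Y,\omega_Y((j+1)D_\infty)\big).$$

Write $u_j\eta=\tilde f\,du_1\wedge\dots\wedge du_j\wedge ds$. Then $\tilde f\in\Omega_j$, and its restriction to $D$ is $f$ up to sign.

**Step 3: Every $f\in\Omega_d$ satisfies $\operatorname{ord}(sf(w))>0$.** We may assume $f\neq0$. We first show that $f$ lies in the span of the features.

The leading forms $x_i^q$ have no common nonzero root. So $\pi$ extends to a finite morphism $\mathbb P^d\times T^*\to\mathbb P^d\times T^*$, which pulls the hyperplane at infinity back to $q$ times itself. By birational invariance over $T^*$, the form

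$$f\,du_1\wedge\dots\wedge du_d\wedge ds=(\det A)^{-1}fJ\,dx_1\wedge\dots\wedge dx_d\wedge ds$$

is regular on $\mathbb A^d_x\times T^*$ and has a pole of order at most $q(d+1)$ at infinity. The form $dx_1\wedge\dots\wedge dx_d$ has a pole of order $d+1$ there. Hence $P=fJ$ belongs to $\mathbb L[x]$ and has degree at most $(q-1)(d+1)=M$.

Next, the valuation $\operatorname{ord}$ on $\mathbb L(z)$ is proportional to the order of vanishing along $\mathbb P^d\times\{o\}$. Its extensions to $\mathbb L(x)$ correspond to the prime divisors $W$ of a model of $X_d$ that dominate $\mathbb P^d\times\{o\}$.

If $s$ vanishes to order $e$ along $W$, then $du_1\wedge\dots\wedge du_d\wedge ds$ vanishes to order $e-1$. So $f$ has a pole of order at most $e-1$, and $sf$ vanishes along $W$.

Thus $sf$ has positive value under every extension. All nonleading coefficients of its characteristic polynomial over $\mathbb L(z)$ therefore have positive order, which means $\nu(sf)>0$. By Lemma C.1, $sf$ has positive order at every reference point. Since $sf$ is a linear function of $\varphi$ and $w$ has bounded leverage, it has positive order at $w$.

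Steps 2 and 3 together show that

$$\text{no }f\in\Omega_1\text{ restricts to }1/s\text{ on }\sigma.\tag{6}$$

**Step 4: No other branch meets $\sigma$ over $o$.** Let $Y$ be a model of the surface $X_1$ on which the support $Z$ of $\pi^*\{u_1=0\}$ has simple normal crossings. Take the Stein factorization

$$Y\xrightarrow{\ h\ }Y'\xrightarrow{\ \pi'\ }\mathbb P^1\times T.$$

Here $Y'$ is normal, $\pi'$ is finite, and $h$ is birational with connected fibers.

The closure $D_0$ of $\sigma$ in $Y$ maps isomorphically onto $T$. Let $y_0\in Y'$ be the image of its point over $o$. The fiber $E=h^{-1}(y_0)$ is either a point or a connected union of complete curves in $Z$.

We claim that $h(D_0)$ is the only component of $\{u_1=0\}\subset Y'$ through $y_0$. Suppose there is another. Its strict transform meets $E$ and is finite over $T$, hence affine.

Since $E$ is connected, there are distinct components $D_0,D_1,\dots,D_l$ of $Z$, ending with this affine curve, such that $D_1,\dots,D_{l-1}\subset E$ and consecutive components meet at points $y_i\in D_{i-1}\cap D_i\cap E$. The points $y_1,\dots,y_l$ are distinct because $Z$ has normal crossings.

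Choose $1$-forms with the following simple poles and no others:

- On $D_0$, take $ds/s$, which has residue $1$ at $y_1$.
- On each complete curve $D_i$, $0<i<l$, take a form with residue $-1$ at $y_i$ and $1$ at $y_{i+1}$. It exists because the residues sum to zero.
- On $D_l$, take a form with residue $-1$ at $y_l$. It exists because $D_l$ is affine.

These define a section of $\omega_D$, where $D=\sum_iD_i$. The divisor $D$ is disjoint from $D_\infty$, so (4) lifts this section to $\eta\in H^0(Y,\omega_Y(D+D_\infty))$.

Since $u_1$ vanishes on all of $D$, we get $u_1\eta\in H^0(Y,\omega_Y(2D_\infty))$. Write $u_1\eta=f\,du_1\wedge ds$. Then $f\in\Omega_1$, and the residue along $D_0$ gives $f|_\sigma=1/s$. This contradicts (6) and proves the claim.

**Step 5: Taylor coefficients.** Near $y_0$, the map $\pi'$ is a finite branched cover of a small bidisc with coordinates $(u_1,s)$. By Step 4, a general point $(0,s)$ has exactly one preimage in this neighborhood. That preimage lies on $\sigma$, where the map is étale. The cover therefore has degree one and is an isomorphism.

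By (5), the meromorphic functions $tx_i$ are bounded on this neighborhood. They are thus holomorphic in $(u_1,s)$. Moreover, $G(x)=z^0+u_1v$, and $x=w$ at $u_1=0$. Uniqueness of the formal inverse gives $x=\psi(u_1v)$.

It follows that each homogeneous part of $t\psi$ takes a bounded value at $v$. This holds for every $v\in\mathbb C^d$, so by interpolation all its coefficients are bounded. ∎

## D Proof for Theorem 3.5

**Step 1: Boundedness.** Let $w\in\mathbb R((t^{1/e}))^d$ be admissible. The coefficients of $\psi$ lie in the same field. By Proposition 3.6, we may regard $\psi$ as a Laurent series in $t^{1/e}$ with coefficients in $\mathbb R[[u]]^d$. Euler's identity gives

$$\sum_i\psi_i^{q+1}+2\rho\,t^{-1}\sum_kp_k(\psi)^2=\langle\psi,\,G(w)+u\rangle.\tag{7}$$

The leading coefficients of the nonzero terms on the left are positive multiples of squares in $\mathbb R[[u]]$, so they cannot cancel.

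If $\psi$ had order $-a<0$, the left side would have order at most $-(q+1)a$ and the right side at least $-a$. This is impossible, so $\psi$ is bounded. Equation (7) then gives $\operatorname{ord}p_k(\psi)\ge1/2$.

Consequently $w=\psi(0)$ and $H(w)=\nabla\psi(0)$ are bounded, and $\bar\psi\in\mathbb R[[u]]^d$ satisfies

$$p_k(\bar\psi)=0\ \text{ for all }k,\qquad\bar\psi(0)=\bar w,\qquad\nabla\bar\psi(0)=\overline{H(w)}.$$

In particular, $\bar w\in\mathcal V$.

**Step 2: No rank exceeds the dimension.** Suppose $\bar w\in S$, and let $r$ be the rank in (2). Each $g_j(\bar\psi)$ has positive constant term, so it is a nonzero square in $\mathbb R[[u]]$. Hence $\bar\psi$ satisfies the conditions defining $S$ over a real closure of the fraction field of $\mathbb R[[u]]$.

Some $r$ components of $\Gamma(\bar\psi)$ have independent differentials at $u=0$, so they are algebraically independent over $\mathbb R$. If $\dim\Gamma(S)<r$, a nonzero real polynomial in these $r$ coordinates would vanish on $\Gamma(S)$. By Tarski transfer, it would vanish at $\Gamma(\bar\psi)$, a contradiction.

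**Step 3: A branch of minimizers.** Suppose $S\ne\emptyset$, and put $r=\dim\Gamma(S)$. The relatively open strata of $S$ have dense union, so their image has dimension $r$. By Sard's theorem, $\Gamma$ has rank at least $r$ at some point $w^*$ of such a stratum. Choose an open set $U\ni w^*$ such that $\Sigma=\mathcal V\cap U$ is a smooth manifold contained in $S$ on which $\Gamma$ has rank at least $r$.

By strict convexity, $w^*$ is the unique minimizer of $R-\langle z^*,\cdot\rangle$, where $z^*=\nabla R(w^*)$. By coercivity, for all real $z$ near $z^*$, every minimizer of $R-\langle z,\cdot\rangle$ over $\mathcal V$ lies in $\Sigma$.

Take a small complex ball $\mathbb B$ centered at a regular real point, whose real part $\mathbb B_{\mathbb R}$ lies in this neighborhood. We may assume $\Delta\ne0$ on $\mathbb B\times\{0<|t|<\varepsilon\}$. Over this set, the solutions of $G(x)=z$ form an unramified cover with $Q$ sheets. After the substitution $t=s^{Q!}$, it splits into branches

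$$\chi(z,s)=\sum_l\chi_l(z)s^l .$$

The $\chi_l$ are holomorphic, and (5) allows only finitely many negative indices.

Fix $z\in\mathbb B_{\mathbb R}$. Comparing (1) with its values on $\mathcal V$ shows that its global minimizers stay bounded as $t\downarrow0$, and that their limit points minimize $R-\langle z,\cdot\rangle$ over $\mathcal V$. Some branch is a global minimizer along a sequence $s\downarrow0$. For that branch,

$$\begin{gathered}\chi_l(z)=0\ \ (l<0),\qquad\chi_l(z)\in\mathbb R^d\ \ (l\ge0),\\ \chi_0(z)\in\Sigma,\qquad z-\nabla R(\chi_0(z))\perp T_{\chi_0(z)}\Sigma.\end{gathered}\tag{8}$$

There are finitely many branches, so one of them satisfies (8) on a Borel set $Z\subset\mathbb B_{\mathbb R}$ of positive measure. Fix this branch. By analyticity, $\chi_l\equiv0$ for $l<0$, and $\chi_0$ maps $\mathbb B_{\mathbb R}$ into $\mathcal V$.

**Step 4: The dimension is attained.** The map $\chi_0$ sends an open real neighborhood of $Z$ smoothly into $\Sigma$. By Sard's theorem, its critical values form a null set $\Sigma_0\subset\Sigma$.

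The normal bundle of $\Sigma$ has dimension $d$, and its part over $\Sigma_0$ is null. The image of that part under $(x,\xi)\mapsto\nabla R(x)+\xi$ is therefore null in $\mathbb R^d$. By (8), some $z\in Z$ has $\chi_0(z)\notin\Sigma_0$. At this $z$, the derivative $\nabla\chi_0(z)$ maps onto the tangent space of $\Sigma$.

Now $w=\chi(z,t^{1/Q!})$ is a real reference point, so it is admissible. It satisfies $\bar w=\chi_0(z)\in S$ and $\overline{H(w)}=\nabla\chi_0(z)$. Its rank in (2) is at least $r$. ∎

## E Proof for Theorem 3.4

**Lemma E.1 (Sampling).** *With probability at least $1-\delta$, all $z^j$ are regular, the feature vectors of their fibers span $\mathbb K^N$, and the feature vector of every reference point is a combination of them with bounded coefficients.*

*Proof.* Let $\mathcal O=\mathbb C[[t^{1/Q!}]]$, with maximal ideal $\mathfrak m$. Let $\mathcal M$ be the $\mathcal O$-module generated by the feature vectors of all reference points. By Lemma C.1, their orders are bounded below, and no nonzero linear form vanishes on all of them. Hence $\mathcal M$ is free of rank $N$.

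Suppose the data drawn so far are regular, and their feature vectors span a proper subspace of $\mathcal M/\mathfrak m\mathcal M\cong\mathbb C^N$. Choose a surjective linear form $\mathcal M\to\mathcal O$ that maps these vectors into $\mathfrak m$. It corresponds to a function $f=P/J$ with $\nu(f)=0$.

By Lemma C.1 and the Schwartz–Zippel lemma, with probability at least $1-2MQ/B$ the next draw is regular and has a reference point with $\operatorname{ord}f=0$. The subspace then grows. If the subspace is already full, the same bound applies to regularity alone.

After $N$ draws, the subspace is full and all draws are regular, except with probability $2MQN/B\le\delta$. Nakayama's lemma completes the proof. ∎

Fix $e\le Q$, put $t=s^e$, and let $z=z^j$ be regular. Let $\mathcal A=\mathbb C((s))[x]/(G-z)$. Let $\mathcal A^\circ$ consist of the elements whose values at all $Q$ reference points over $z$ are bounded.

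**Lemma E.2 (Bounded functions).** *Generators of $\mathcal A^\circ$ over $\mathbb C[[s]]$, with coefficients in $\mathbb Q[s,s^{-1}]$, can be computed in time polynomial in $\rho^d$ and the bit sizes of $F$ and $z$. There are $\rho^{O(d)}$ generators, and their exponents in $s$ have absolute value $\rho^{O(d)}$.*

*Proof.* Let $\mathbf V$ be the $Q\times Q$ matrix that evaluates the monomial basis at the reference points. Its entries have $t$-order at least $-d\rho$, by Lemma C.1. Also,

$$(\det\mathbf V)^2=\det\big(\operatorname{tr}\mathbf m_{x^{\alpha+\beta}}\big)_{\alpha,\beta}$$

is a nonzero polynomial in $1/t$, so $\operatorname{ord}\det\mathbf V\le0$. By Cramer's rule, both $\mathbf V$ and $\mathbf V^{-1}$ have $s$-order at least $-\ell$, where $\ell=ed\rho Q$. For the rest of this proof, orders are taken in $s$.

Thus every element of $\mathcal A^\circ$ has coordinates of order at least $-\ell$, and every element with coordinates of order at least $\ell$ lies in $\mathcal A^\circ$. So $\mathcal A^\circ$ is generated by those of its elements whose coordinates are Laurent polynomials with exponents in $[-\ell,\ell]$. We describe these by a linear system over $\mathbb Q$.

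The derivation $\theta=s\,\partial/\partial s$ extends to $\mathcal A$ by $\theta x=e\,t^{-1}H(x)\nabla F(x)$. It commutes with evaluation at reference points. Let

$$\Pi(\lambda)=\prod_a(\lambda-a),$$

where $a$ ranges over the rationals in $[0,2\ell)$ with denominator at most $Q$. We claim that

$$b\in\mathcal A^\circ\iff\text{the coordinates of }\Pi(\theta)b\text{ have order at least }\ell.\tag{9}$$

The exponents in each value of $b$ have denominator at most $Q$, and $\Pi(\theta)s^a=\Pi(a)s^a$. If $b\in\mathcal A^\circ$, the values of $\Pi(\theta)b$ therefore have order at least $2\ell$, and its coordinates have order at least $\ell$. Conversely, the right side of (9) makes the values of $\Pi(\theta)b$ bounded. Since $\Pi(a)\ne0$ for $a<0$, the values of $b$ are bounded too.

In coordinates, $\theta$ acts as $s\,\partial/\partial s$ plus a matrix over $\mathbb Q(s)$, which is computed from the multiplication matrices. Write this matrix with a common denominator $\kappa(s)\in\mathbb Z[s]$. After $i$ applications, the denominator is $\kappa^i$ times a monomial in $s$. Degrees and bit sizes thus grow polynomially in $i$, and $i\le\deg\Pi\le2\ell Q^2$.

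Condition (9) is therefore a rational linear system of polynomial size in $(2\ell+1)Q$ unknowns. A rational basis of its solutions also spans its complex solutions, and gives the required generators. ∎

The coordinates of $v_{j,b}$ are the traces of $\mathbf m_b\mathbf m_{x^\alpha}\mathbf m_J^{-1}$ at $z=z^j$. They lie in $\mathbb Q(s)$ and are computed without solving for the fiber.

**Lemma E.3 (Leverage score).** *On the event of Lemma E.1, $\Lambda_e$ is well defined and has the following properties.*

1. *If $w\in\mathbb K_{\mathbb R}^d$, $J(w)\ne0$ and $\Lambda_e(w)$ is bounded, then $w$ has bounded leverage.*
2. *If $w\in\mathbb R((s))^d$ is a reference point, then $\Lambda_e(w)$ is bounded.*

*Proof.* The generators span $\mathcal A$ over $\mathbb C((s))$, and $\mathbf V$ is invertible. So the real vectors $v_{j,b}$ span $\mathbb K^N$, and the matrix in Step 3 of the algorithm is positive definite. The least-squares identity over the ordered field $\mathbb K_{\mathbb R}$ gives

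$$\Lambda_e(w)=\min\Big\{\sum c_{j,b}^2:\ \sum c_{j,b}v_{j,b}=\varphi(w),\ c_{j,b}\in\mathbb K_{\mathbb R}\Big\}.\tag{10}$$

If this is bounded, so are the minimizing coefficients. Each $v_{j,b}$ is a bounded combination of reference feature vectors, which proves part 1.

For part 2, Lemma E.1 gives

$$\varphi(w)=\sum_j\ \sum_{G(w')=z^j}c_j(w')\varphi(w')$$

with bounded coefficients. All terms lie in a finite Galois extension of $\mathbb C((s))$. Its Galois group fixes $\varphi(w)$, permutes each fiber and preserves order. By averaging, we may assume $c_j(\gamma w')=\gamma c_j(w')$ for every $\gamma$ in the group.

Then $\mathbf V^{-1}c_j$ is Galois invariant, so $c_j$ is the vector of values of an element of $\mathcal A^\circ$. By Lemma E.2, $\varphi(w)$ is a $\mathbb C[[s]]$-combination of the $v_{j,b}$. Taking real parts and using (10) proves part 2. ∎

*Proof of Theorem 3.4.*

**Step 1: Correctness.** Work on the event of Lemma E.1, and suppose (3) holds. Choose a witness that is semialgebraic in $s$, and substitute $s=t^{1/e}$. This gives a real algebraic point $w$ with $J(w)\ne0$ and with $G(w)$ and $\Lambda_e(w)$ bounded. By Lemma E.3, $w$ is admissible.

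By Theorem 3.5, $w$ and $H(w)$ are bounded. Taking constant terms in the last two conditions of (3) shows that $\bar w\in S$ and that the rank in (2) is at least $r$. Hence $\dim\Gamma(S)\ge r$.

Conversely, let $r=\dim\Gamma(S)\ge0$. Step 4 of Appendix D gives a real reference point with $\bar w\in S$ and rank $r$. It lies in $\mathbb R((t^{1/e}))^d$ for some $e\le Q$, and $\Lambda_e(w)$ is bounded by Lemma E.3. Its germ witnesses (3) for large $C$ and small $\varepsilon$.

**Step 2: Cost.** We have $Q,N=\rho^{O(d)}$. Polynomials of degree $O(d\rho)$ in $d$ variables also have $\rho^{O(d)}$ monomials. By Lemma E.2 and polynomial-time linear algebra over $\mathbb Q(s)$, the first three steps of the algorithm cost $(K\tau\log(2/\delta))^{O(1)}\rho^{O(d)}$ bit operations. They produce rational functions of degree $\rho^{O(d)}$ in $s$.

Since $\nabla G$ is symmetric, the Cauchy–Binet formula shows that $J^2\mu_r$ is the coefficient of $\lambda^r$ in

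$$\det\big((\nabla G)^2+\lambda\,\nabla\Gamma^\top\nabla\Gamma\big).$$

Clear the denominators in (3) by multiplying by their squares, which are positive when $s$ is small and $J\ne0$. The resulting polynomials have degree $O(d\rho)$ in $w$, at most one in $C$, and $\rho^{O(d)}$ in $s$.

To lower the last degree, add $O(d)$ variables to the innermost quantifier block, with the equations $s_0=s$ and $s_{i+1}=s_i^\rho$. Write each exponent of $s$ in base $\rho$. All total degrees become $O(d\rho)$.

The sentence now has $K'+O(d)$ polynomials and quantifier blocks of sizes $2$, $1$ and $O(d)$. By Theorem B.1, it is decided in

$$(K\tau\log(2/\delta))^{O(1)}\big((K'+d)\,d\rho\big)^{O(d)}$$

bit operations. There are $Q(d+1)$ sentences. For a variety, homogenization leaves $K'=1$, which proves part 1.

**Step 3: Boolean formulas.** List the $(K\rho)^{O(d)}$ realizable sign vectors by Theorem B.1, and keep those that satisfy $\Psi$. Each defines a set of the form in Section 3.1. Run the algorithm on each set, with $\delta$ divided by their number. The dimension of a finite union is the maximum of the dimensions, which proves part 2. ∎

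## F Proof for Proposition 4.1

Given a graph on $\{1,\dots,m\}$, define

$$g(x,y)=\sum_{(a,b)}\ \prod_{a'\ne a}(x-a')\prod_{b'\ne b}(y-b'),$$

where the sum runs over ordered pairs of equal or nonadjacent vertices. On pairs of vertices, $g$ vanishes exactly at the edges. Consider the equations

$$\prod_{a=1}^m(w_i-a)=0\quad(1\le i\le d),\qquad g(w_i,w_j)=0\quad(i<j).$$

Their real zero set has dimension $0$ if the graph has a $d$-clique, and dimension $-1$ otherwise. Here $K\le d^2$, $\rho\le2m$, $\tau=O(m\log m)$, and the sparse input has length $(dm)^{O(1)}$.

An algorithm as in the statement would therefore decide $d$-clique in time $h'(d)m^{o(d)}$ for a computable $h'$. By the reduction of Chen et al. (2006), this would give a subexponential-time randomized algorithm for 3-SAT, contrary to the hypothesis. ∎
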